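# SLiSeS on Finite Sums of Quadratics: Sharp Condition Number Thresholds for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLiSeS is a stochastic spectral gradient method that reuses each subsample for several iterations and divides its step lengths by the iteration counter. We determine when its iterates converge if no growth condition is imposed on the sampled gradients. On sums of strictly convex quadratics with condition numbers at most $\kappa$, they converge almost surely if $\kappa\le 7+4\sqrt3$ in dimension two, and if $\kappa\le\kappa_*\approx4.26$ in every higher dimension. Both constants are sharp. Above them, for wide enough safeguards, there are problems on which the iterates almost surely have no limit, whatever the starting point. In the plane, two quadratics with the same Hessian suffice. For nonquadratic strongly convex functions, the same failure is possible for every $\kappa>1$.

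## 1 Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $n\ge2$ and the functions $f_i$ are smooth and strongly convex. For a subsample $\mathcal S\subseteq\{1,\dots,N\}$ of size $S$, let $f_{\mathcal S}=\frac1S\sum_{i\in\mathcal S}f_i$.

The spectral step length of Barzilai and Borwein [1] has been combined with subsampling in several ways; see, e.g., [3, 14]. The SLiSeS method of Bellavia, Krejić, Krklec Jerinkić and Raydan [2] holds each subsample fixed for $m$ iterations, so that the spectral coefficient sees a single Hessian, and divides the coefficient by $k$. In [2, Theorem 3.2] it is proved that $\liminf_k\|\nabla f(x_k)\|=0$ almost surely (a.s.), under a growth condition that ties the sampled gradients to $\nabla f$. The condition is removed in [2] only for a modified method, whose spectral step lengths are summable.

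Without such a condition one should expect a bias, since the step length and the direction come from the same sample. Orvieto, Lacoste-Julien and Loizou [11] showed that this correlation displaces the limit of damped stochastic Polyak steps. We ask a more basic question: *does SLiSeS have a limit at all?* Nonconvergent trajectories are known for federated averaging with nonconvex losses [9], and for exact line search on specially constructed convex functions [7]. Here the question is already nontrivial for the strictly convex quadratics on which SLiSeS was tested.

Our main contribution is an exact answer for this class. Let
$$\kappa_2=7+4\sqrt3\approx13.93,\qquad \kappa_n=\kappa_*\approx 4.26\quad(n\ge3),$$
where $\kappa_*$ is defined in (6) below. We prove that, for any $m\ge2$,

> SLiSeS converges a.s. on all sums of quadratics whose Hessians have condition numbers at most $\kappa$, for all sample sizes and safeguards, if and only if $\kappa\le\kappa_n$.

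The failure above the threshold is not a displaced limit. In our examples the mean search direction vanishes at the true minimizer and nowhere else, but the spectral coefficient makes this point unstable.

The proofs use the ODE method of stochastic approximation [4]. The threshold marks the loss of area contraction in the limiting flow. Area contraction is a classical convergence criterion for smooth autonomous systems [10, 13] and for planar stochastic approximation [4]. Our field is nonsmooth and its zeros are not assumed to be isolated, so we combine the area argument with a Łojasiewicz argument of the kind used for stochastic gradients in [5].

The paper proceeds as follows. Section 2 recalls the algorithm and introduces its mean field. Section 3 proves convergence up to the threshold and nonconvergence beyond it. Section 4 evaluates $\kappa_*$ and gives explicit examples with the parameters used in [2]. Section 5 contains final remarks.

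## 2 The SLiSeS Framework

We study the unmodified method of [2] with uniform sampling and $m\ge2$. Write
$$\Pi(c)=\min\{\gamma_{\max},\max\{\gamma_{\min},c\}\},\qquad \Gamma=\gamma_{\max}/\gamma_{\min}.$$

**Algorithm 1: SLiSeS**

- **S0** Take $x_0\in\mathbb R^n$, $\eta\in(0,1)$, $S$, $m$, $0<\gamma_{\min}\le1\le\gamma_{\max}$, and summable $t_k\ge0$. Set $k=0$.
- **S1** If $m$ divides $k$, draw $\mathcal N_k$ uniformly among the subsamples of size $S$, independently of the past. Otherwise keep $\mathcal N_k=\mathcal N_{k-1}$. Let $g_k=\nabla f_{\mathcal N_k}(x_k)$.
- **S2** If $m$ divides $k$, let $c_k=1/\|g_k\|$. Otherwise let
$$c_k=\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^T(g_k-g_{k-1})}.$$
- **S3** Let $\gamma_k=\Pi(c_k)/\max\{k,1\}$.
- **S4** Trying $\alpha_k=1$ first, find $\alpha_k\in(0,1]$ with
$$f_{\mathcal N_k}(x_k-\alpha_k\gamma_kg_k)\le f_{\mathcal N_k}(x_k)-\eta\alpha_k\gamma_k\|g_k\|^2+t_k.$$
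- **S5** Let $x_{k+1}=x_k-\alpha_k\gamma_kg_k$, increase $k$, and return to S1.

If $g_k=0$, the iterate does not move. The convention at $k=0$ and the backtracking rule in S4 play no role below.

For a subsample $\mathcal S$, with $g=\nabla f_{\mathcal S}(x)$, define
$$h_{\mathcal S}(x)=\Pi\Big(\frac1{\|g\|}\Big)g+(m-1)\,\Pi\Big(\frac{\|g\|^2}{g^T\nabla^2f_{\mathcal S}(x)g}\Big)g,\qquad H(x)=E_{\mathcal S}[h_{\mathcal S}(x)],\tag2$$
where $h_{\mathcal S}(x)=0$ if $g=0$. We call $H$ the *mean field*. Two comments explain its form.

- The second term contains the Cauchy step length. Because of the damping, the gradient barely turns while a subsample is in use, so all $m-1$ spectral coefficients approach this one value.
- If $\Gamma=1$, then $H$ is a multiple of $\nabla f$. Any negative result therefore needs a lower bound on $\Gamma$. The experiments in [2] use $\Gamma=10^{16}$.

## 3 Convergence analysis

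We first show that the iterates follow the equation $\dot y=-H(y)$. Subsection 3.1 determines when the flow of a Cauchy step does not expand areas. Subsection 3.2 deduces convergence for $\kappa\le\kappa_n$, and Subsection 3.3 proves that this range cannot be enlarged. The letter $K$ denotes constants that may change from line to line.

**Assumption A1.** The functions $f_i$ have Lipschitz-continuous Hessians, and $\mu I\preceq\nabla^2f_i\preceq LI$ for some $0<\mu\le L$.

The map $g\mapsto\Pi(1/\|g\|)g$ is Lipschitz. The map $(g,M)\mapsto\Pi(\|g\|^2/g^TMg)g$ is homogeneous of degree one in $g$, and it is Lipschitz for $\|g\|=1$ and $\mu I\preceq M\preceq LI$. Hence $H$ is locally Lipschitz under A1. For quadratics it is globally Lipschitz and semialgebraic.

Let $z_j=x_{mj}$, and let $\mathcal F_j$ be the $\sigma$-algebra generated by the samples drawn before iteration $mj$.

**Lemma 3.1.** *Suppose that A1 holds. Then the iterates are bounded and*
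$$z_{j+1}=z_j-\frac1{mj}h_{\mathcal N_{mj}}(z_j)+O(j^{-2}),\tag3$$
*with deterministic constants. Moreover, a.s. there are a constant $K$ and a bounded Lipschitz curve $y:[0,\infty)\to\mathbb R^n$, with the same accumulation points as $\{x_k\}$, such that almost everywhere*
$$\dot y=-H(y)+r(t),\qquad \|r(t)\|\le Ke^{-t/4}.\tag4$$

*Proof.* If $\|x_k\|\ge 2\max_i\|\nabla f_i(0)\|/\mu$, then $x_k^Tg_k\ge\mu\|x_k\|^2/2$ and $\|g_k\|\le2L\|x_k\|$. In that case $\|x_{k+1}\|\le\|x_k\|$ as soon as $\gamma_{\max}/k\le\mu/(4L^2)$. This proves boundedness. By the descent lemma, $\alpha_k=1$ once $L\gamma_{\max}/k\le2(1-\eta)$.

Consider a block $mj\le k<m(j+1)$ with $j$ large. We may assume $g_{mj}\ne0$. Throughout the block, $x_k=z_j+O(1/j)$. Let $M_k$ be the average of $\nabla^2f_{\mathcal N_k}$ over $[x_k,x_{k+1}]$, and let $u_k=g_k/\|g_k\|$. If $k+1$ is in the same block, then
$$g_{k+1}=(I-\gamma_kM_k)g_k,\qquad c_{k+1}=1/(u_k^TM_ku_k).$$
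Thus $g_k$, $u_k$ and $M_k$ differ by $O(1/j)$ from $g_{mj}$, $u_{mj}$ and $\nabla^2f_{\mathcal N_{mj}}(z_j)$. Adding the $m$ steps gives (3).

By (3), $e_j=z_{j+1}-z_j+H(z_j)/(mj)$ is a martingale difference of size $O(1/j)$ plus a term $O(j^{-2})$. Hence $\sum_j j^{1/4}e_j$ converges a.s., and summation by parts gives $\sum_{i\ge j}e_i=O(j^{-1/4})$. The points $y_j=z_j+\sum_{i\ge j}e_i$ satisfy $y_{j+1}=y_j-H(z_j)/(mj)$.

Interpolate them linearly at the times $\tau_j=\sum_{i=1}^{j-1}1/(mi)$. On $(\tau_j,\tau_{j+1})$ we have $\dot y=-H(z_j)=-H(y)+O(j^{-1/4})$. Since $\tau_{j+1}\le1+\log j$, (4) follows. $\square$

We will need the following case of the nonsmooth Łojasiewicz inequality [6, Theorem 3.1]. Its constants are made uniform by compactness of the zero set.

**Theorem 3.1.** *Let $\psi:\mathbb R^n\to[0,\infty)$ be continuous, semialgebraic and coercive. There are $\varepsilon,c>0$ and $\theta\in(0,1]$ such that $\|v\|\ge2c\,\psi(z)^{1-\theta}$ whenever $0<\psi(z)\le\varepsilon$ and $v$ is a limiting subgradient of $\psi$ at $z$.*

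### 3.1 The Cauchy step

For a square matrix $M$, let $\Lambda(M)$ be the sum of the two smallest eigenvalues of $(M+M^T)/2$. Equivalently, it is the smallest trace of a compression of $M$ to a plane. Thus $\Lambda$ is concave and positively homogeneous.

For $A\succ0$ define the Cauchy step
$$C_A(x)=\frac{x^TA^2x}{x^TA^3x}\,Ax,\qquad C_A(0)=0.$$
It is unchanged when $A$ is rescaled, and $C_A(tx)=tC_A(x)$ for all real $t$. Fix $x\neq0$ and put
$$u=\frac{Ax}{\|Ax\|},\qquad \rho=u^TAu,\qquad B=A/\rho,\qquad w=(B-B^2)u.$$
Differentiation gives
$$J:=DC_A(x)=B+2uw^T,\qquad w^Tx=0.$$

Let $a\le1\le b$ be the extreme eigenvalues of $B$. Set $s=a+b-1$ and $\sigma^2=(1-a)(b-1)$. When $n=2$, in an orthonormal basis starting with $u$,
$$B=\begin{pmatrix}1&\sigma\\ \sigma&s\end{pmatrix},\qquad J=\begin{pmatrix}1-2\sigma^2&\sigma(1-2s)\\ \sigma&s\end{pmatrix}.\tag5$$
For this $J$, the determinant of $(J+J^T)/2+aI$ equals
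$$G(a,b)=(1+a)(s+a)-(1-a)(s-a)(1+2a+s^2).$$
We define
$$\kappa_*=\inf\{b/a:\ 0<a\le1\le b,\ G(a,b)<0\}.\tag6$$
An elementary computation, given in Section 4, shows that $4.26\le\kappa_*\le4.27$.

**Lemma 3.2.** *If $\operatorname{cond}(A)\le\kappa_n$, then $\Lambda(DC_A(x))\ge0$ for all $x\ne0$.*

*Proof.* Let $n=2$ and $b=\kappa a$. By (5),
$$\operatorname{tr}J=2-(1+\kappa)a+2\kappa a^2\ \ge\ -\frac{\kappa^2-14\kappa+1}{8\kappa}.\tag7$$
The right side is nonnegative for $1\le\kappa\le7+4\sqrt3$. For later use, note that equality holds at $a=(1+\kappa)/(4\kappa)$. This value lies in $[1/\kappa,1]$, and so is attained, when $\kappa\ge3$.

Now let $n\ge3$ and $\Sigma=B+uw^T+wu^T$. The quadratic forms of $\Sigma$ and $B$ agree on $u^\perp$, so the second smallest eigenvalue of $\Sigma$ is at least $a$. It remains to show that $\Sigma+aI\succeq0$. For $t>0$,
$$uw^T+wu^T\succeq-\frac1{2t}(tu-w)(tu-w)^T.$$
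It therefore suffices to find $t>0$ with $(tu-w)^T(B+aI)^{-1}(tu-w)\le2t$, that is,
$$u^T\phi_t(B)u\le2t,\qquad \phi_t(\zeta)=\frac{(\zeta^2-\zeta+t)^2}{\zeta+a}.\tag8$$

For $t\ge1/4$, the function $\zeta^2-\zeta+t$ is nonnegative and convex. The map $(p,q)\mapsto p^2/q$ is convex for $q>0$ and increasing in $p\ge0$, so $\phi_t$ is convex on $[a,b]$. Bounding $\phi_t$ by its chord and using $u^TBu=1$ gives $u^T\phi_t(B)u\le E\phi_t(\zeta)$, where $\zeta$ takes values in $\{a,b\}$ and has mean one. Put
$$U=E\frac1{\zeta+a},\qquad X=E\frac{\zeta-\zeta^2}{\zeta+a}=a-a(1+a)U,\qquad W=E\frac{(\zeta-\zeta^2)^2}{\zeta+a}.$$
Then $E\phi_t(\zeta)-2t=Ut^2-2(1+X)t+W$. The determinant formula for a rank-two update, applied to the matrices in (5), gives
$$G(a,b)=2a(a+b)\big((1+X)^2-UW\big).$$

By (6) and continuity, $G(a,b)\ge0$. Hence $E\phi_t(\zeta)\le2t$ at
$$t=\frac{1+X}U=(1+a)\Big(\frac1U-a\Big).$$
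Finally, $U\le1/(2a)$ and $a\ge1/\kappa_*>0.23$, so $t\ge a(1+a)>1/4$. This proves (8). $\square$

### 3.2 Convergence up to the threshold

The first step of the next proof is the surface-area argument of [10, 13], with the perturbation retained.

**Lemma 3.3.** *Let $H$ be globally Lipschitz and semialgebraic, with $\|H\|$ coercive. Suppose that $\Lambda(DH)\ge\delta>0$ almost everywhere. Then every bounded Lipschitz curve satisfying (4) converges to a zero of $H$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $H$. We claim that every closed Lipschitz curve $\xi$ satisfies
$$\Big|\oint H(\xi)^T\dot\xi\Big|\le\frac{2\ell}\delta\oint\|H(\xi)\wedge\dot\xi\|,\tag9$$
where $\|v\wedge v'\|$ is the area of the parallelogram spanned by $v$ and $v'$. Mollification preserves $\ell$ and, by concavity of $\Lambda$, also $\delta$. By approximation we may therefore assume that $H$ and $\xi$ are smooth.

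The flow $\Phi_\tau$ of $-H$ multiplies areas by at most $e^{-\delta\tau}$, and $D\Phi_\tau(x)H(x)=H(\Phi_\tau(x))$. Span $\xi$ by the cylinder $\{\Phi_\tau(\xi):0\le\tau\le T\}$, capped with the image under $\Phi_T$ of a fixed parametrized disc spanning $\xi$. This surface has area at most
$$\delta^{-1}\oint\|H(\xi)\wedge\dot\xi\|+Ke^{-\delta T}.$$
By Stokes' theorem, the left side of (9) is at most $2\ell$ times that area. Letting $T\to\infty$ proves (9).

Let $\psi=\|H\|$ and $Z=\psi^{-1}(0)$. Let $d(x,z)$ be the infimum of $\int\psi(\xi)\|\dot\xi\|$ over Lipschitz paths from $x$ to $z$. This is a continuous pseudometric. Apply (9) to $y|_{[t,t']}$ followed by a path back to $y(t)$. Since $\|H(y)\wedge\dot y\|\le\psi(y)\|r\|$, we obtain
$$\int_t^{t'}\psi(y)^2\le K\int_t^{t'}\psi(y)\|r\|+Kd(y(t),y(t')).$$
Young's inequality then yields
$$\int_t^{t'}\psi(y)^2\le Ke^{-t/2}+Kd(y(t),y(t')).\tag{10}$$
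The right side is bounded and $\psi(y(t))$ is Lipschitz in $t$, so $\psi(y(t))\to0$.

The compact semialgebraic set $Z$ has finitely many components, and each is connected by rectifiable paths. Thus $d$ vanishes within each component. The accumulation set of $y$ is connected, so it lies in one component $Z_0$.

Next take $\varepsilon,c,\theta$ from Theorem 3.1. We claim that whenever $\psi(x)\le\varepsilon$, there is $z\in Z$ with
$$\|z-x\|\le\frac{\psi(x)^\theta}{c\theta},\qquad d(x,z)\le\frac{2\psi(x)^{1+\theta}}{c\theta}.\tag{11}$$
To see this, let $z$ minimize $\psi$ on the nonempty compact set of points satisfying
$$c\theta\|z-x\|\le\psi(x)^\theta-\psi(z)^\theta,\qquad c\theta\,d(x,z)\le2\psi(x)\big(\psi(x)^\theta-\psi(z)^\theta\big).$$
Suppose $\psi(z)>0$. By Theorem 3.1 and the subdifferential sum rule, $z$ is not a local minimizer of $\psi+c\psi(z)^{1-\theta}\|\cdot-z\|$. By concavity of $t^\theta$, there are then points $z'$ arbitrarily close to $z$ with
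$$\psi(z)^\theta-\psi(z')^\theta>c\theta\|z-z'\|.$$
Close enough to $z$, we also have $d(z,z')\le2\psi(x)\|z-z'\|$. Such a $z'$ belongs to the same compact set and has a smaller value of $\psi$, a contradiction. This proves (11).

For $x=y(t)$ with $t$ large, the point $z$ in (11) lies in $Z_0$. Therefore, for large $t$ and $t'$,
$$d(y(t),y(t'))\le K\psi(y(t))^{1+\theta}+K\psi(y(t'))^{1+\theta}.$$
Put $\omega(t)=\psi(y(t))+e^{-t/4}$ and $\Omega(t)=\int_t^\infty\omega^2$. Letting $t'\to\infty$ in (10) gives $\Omega\le K\omega^{1+\theta}$ for large $t$. Consequently
$$-\frac{d}{dt}\Omega^{\theta/(1+\theta)}=\frac\theta{1+\theta}\,\frac{\omega^2}{\Omega^{1/(1+\theta)}}\ge\frac\omega K .$$
Thus $\omega$ is integrable. By (4), $y$ has finite length and converges to a point of $Z_0$. $\square$

**Theorem 3.2.** *Let $f_i(x)=\frac12(x-p_i)^TA_i(x-p_i)$, with $A_i\succ0$ and $\operatorname{cond}(A_i)\le\kappa_n$ for every $i$. Then, for all $x_0$, $S$, $m\ge2$ and all safeguards, the SLiSeS iterates converge a.s. to a zero of $H$.*

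*Proof.* Each sampled Hessian $A$ has condition number at most $\kappa_n$, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. For large $\|x\|$ we have $x^TH(x)\ge\gamma_{\min}\mu\|x\|^2$, so $\|H\|$ is coercive.

Two locally Lipschitz maps have the same derivative almost everywhere on the set where they coincide. Hence the Jacobian of the second term in (2) is almost everywhere a positive multiple of $A$ or of a Jacobian of $C_A$. By Lemma 3.2 it has $\Lambda\ge0$.

The Jacobian of the first term is almost everywhere $\gamma A$ or $\gamma(I-uu^T)A$, where $u=g/\|g\|$ and $\gamma\ge\gamma_{\min}$. We claim that
$$\Lambda\big((I-uu^T)A\big)\ge\lambda_{\min}(A)/3.$$
For $n=2$, the left side is $\operatorname{tr}A-u^TAu\ge\lambda_{\min}(A)$. For $n\ge3$, scale $A$ so that $\lambda_{\min}(A)=1$. Then $\|A-3I\|\le2$, and for $v=\alpha u+v'$ with $v'\perp u$,
$$v^T(I-uu^T)Av\ge\|v'\|^2-2|\alpha|\|v'\|\ge-\tfrac23\|v\|^2.$$
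On $u^\perp$ this form is at least $\|v\|^2$. The two smallest eigenvalues of its matrix are therefore at least $-2/3$ and $1$, which proves the claim.

Concavity and homogeneity now give $\Lambda(DH)\ge\gamma_{\min}\mu/3$ almost everywhere. Lemmas 3.1 and 3.3 complete the proof. $\square$

### 3.3 Nonconvergence beyond the threshold

We construct problems for which the only zero of $H$ is unstable. That stochastic approximation avoids unstable points goes back to Pemantle [12] and Brandière and Duflo [8]. We give a direct proof of the version needed here.

**Lemma 3.4.** *Suppose that A1 holds and that $0$ is the only zero of $H$. Suppose also that there are a matrix $P$ and $\lambda>0$ such that $Ph_{\mathcal S}(0)\ne0$ for some $\mathcal S$, and*
$$(Px)^TPH(x)\le-\lambda\|Px\|^2\quad\text{near }0.\tag{12}$$
*Then, for every $x_0$, a.s. $\{x_k\}$ does not converge. If $P$ is invertible, then also $\liminf_k\|x_k\|>0$ a.s.*

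*Proof.* By (4), the only possible limit is $0$. Write $w_j=Pz_j$ and $w_{j+1}=w_j+v_j/j$, and let $\lambda'=\lambda/m$. By (3), there are $K,\nu>0$ and a neighborhood $\mathcal U$ of $0$ such that, for large $j$ and $z_j\in\mathcal U$,
$$\|v_j\|\le K,\qquad E[\|v_j\|^2|\mathcal F_j]\ge4\nu,\qquad E[w_j^Tv_j|\mathcal F_j]\ge\lambda'\|w_j\|^2-\nu/j.$$
The last bound holds after shrinking $\mathcal U$, since the remainder in (3) contributes $O(\|w_j\|/j)$.

Let $\beta=\max\{\nu,16K^2/\lambda'\}$, $X_j=\|w_j\|^2+\beta/j$ and $\Delta_j=X_{j+1}-X_j$. For large $j$ and $z_j\in\mathcal U$, we have $|\Delta_j|\le X_j/2$ and
$$E[\Delta_j|\mathcal F_j]\ge\frac{2\lambda'\|w_j\|^2}j+\frac{2\nu-\beta}{j^2},\qquad \frac{2\Delta_j^2}{X_j}\le\frac{16K^2\|w_j\|^2}{\beta j}+O(j^{-3}).$$
Set $U_j=1/X_j$. Since $U_{j+1}\le U_j-U_j^2\Delta_j+2U_j^3\Delta_j^2$, it follows that
$$E[U_{j+1}|\mathcal F_j]\le U_j-U_j^2\Big(\frac{\lambda'\|w_j\|^2}j-\frac{\beta-\nu}{j^2}\Big).\tag{13}$$

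We use (13) twice. First, $U_j\le j/\beta$ gives
$$E\Big[\frac{U_{j+1}}{j+1}\Big|\mathcal F_j\Big]\le\Big(1-\frac{\nu}{\beta(j+1)}\Big)\frac{U_j}j .$$
Fix a large $j_0$, and multiply $U_j/j$ by the indicator that $z_i\in\mathcal U$ for all $j_0\le i\le j$. The result is a nonnegative supermartingale whose expectation tends to zero, so it tends to zero a.s. Taking the union over $j_0$, we get $j\|w_j\|^2\to\infty$ a.s. on the event $\{z_j\to0\}$.

Second, multiply $U_j$ by the indicator that $z_i\in\mathcal U$ and $i\|w_i\|^2\ge\beta/\lambda'$ for all $j_0\le i\le j$. By (13) this is a nonnegative supermartingale, so it is a.s. bounded. On $\{z_j\to0\}$, however, a.s. the indicator stays equal to one for some $j_0$, while $U_j\to\infty$. Hence this event has probability zero.

Finally, let $P$ be invertible. Choose a small $\varepsilon>0$ with $2\varepsilon<\limsup_t\|Py(t)\|$. By (4) and (12), for large $t$ the function $\|Py(t)\|$ increases whenever it lies in $[\varepsilon,2\varepsilon]$. It therefore stays above $\varepsilon$ from some time on. $\square$

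#### 3.3.1 Two variables

**Theorem 3.3.** *Let $n=2$ and consider either of the following classes of problems.*

*(a) The $f_i$ are quadratics with a common Hessian of condition number $\kappa>7+4\sqrt3$. The sizes $1\le S<N$ are arbitrary, and*
$$\Gamma>\max\Big\{\kappa,\ \frac{8\kappa(1+\kappa)}{\kappa^2-14\kappa+1}\Big\}.$$

*(b) The $f_i$ satisfy A1 with $L/\mu\le\kappa$, where $\kappa>1$ is arbitrary. Here $N=2$, $S=1$ and $\Gamma>1$.*

*Each class contains a problem with the following property. For every $m\ge2$ and every $x_0$, a.s. $\liminf_k\|\nabla f(x_k)\|>0$, and the accumulation set of $\{x_k\}$ contains a closed curve surrounding the minimizer.*

*Proof.* Let $(\beta_1,\dots,\beta_N)=(N-1,-1,\dots,-1)$ and $\varphi(t)=t-\sin t$. For orthonormal vectors $p,v$ and a large $R$, define
$$\gamma_{\max}f_i(x)=\tfrac12(x+\beta_iRp)^TA(x+\beta_iRp)+\varepsilon\beta_i\varphi(v^Tx).$$
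In case (a), take $\varepsilon=0$ and $A=\operatorname{diag}(1,\kappa)$, and choose $p$ so that $J=DC_A(p)$ gives equality in (7).

In case (b), take $A$ with distinct eigenvalues and $\varepsilon\in(0,1)$ such that the spectra of $A\pm\varepsilon I$ lie in $(1,\min\{\kappa,\Gamma\})$. Choose $p$ not an eigenvector of $A$, orient $v$ so that $v^TAp>0$, and again let $J=DC_A(p)$.

In both cases $\nabla f(x)=Ax/\gamma_{\max}$, so the minimizer is $0$. The Cauchy coefficient in (2) is never clipped. Up to a constant, $f_{\mathcal S}$ has the same form as $f_i$, with $\beta_i$ replaced by its sample mean $\beta_{\mathcal S}$. This mean is never zero and has expectation zero.

We first show that $H$ has at most one zero. At a zero, a convex combination of the sampled gradients vanishes, so
$$x+\tau\big(Rp+\varepsilon\varphi'(v^Tx)A^{-1}v\big)=0$$
for some $\tau$, with $|\tau|\le1$ in case (b). Multiplying by $v^T$ and using $|\varphi'(t)|\le|t|$ gives $|v^Tx|\le\varepsilon|v^Tx|$. Thus $x\in\mathbb Rp$. On this line the Cauchy coefficient is constant, and each $h_{\mathcal S}(tp)$ is $Ap$ times a strictly increasing function of $t$. Uniqueness follows.

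For large $R$, the first coefficient in (2) equals $\gamma_{\min}$ near $0$. Then $H$ is smooth near $0$, and $H(0)=0$. With $u=Ap/\|Ap\|$ and $\rho=u^TAu$,
$$DH(0)=\frac A\Gamma+(m-1)\Big(J-\frac{\varepsilon R\,(v^Tu)^2}{\rho^2}\,Ap\,v^T\Big).$$
This matrix has the form $A(\vartheta I+pq^T)$ with $\vartheta>0$ and $q^Tp=0$. Its determinant is therefore $\vartheta^2\det A>0$. Its trace is negative, by (7) in case (a) and for large $R$ in case (b). Both eigenvalues thus have negative real parts.

Lyapunov's matrix equation provides an invertible $P$ satisfying (12), and $h_{\mathcal S}(0)\ne0$. Lemma 3.4 gives $\liminf_k\|x_k\|>0$ a.s.

By (4) and Gronwall's inequality, the accumulation set is forward invariant under the flow of $-H$. It is compact and contains no zero of $H$. By the Poincaré–Bendixson theorem it contains a periodic orbit. That orbit encloses a zero of $H$, which must be $0$. $\square$

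**Remark.** Case (a) includes $S=N-1$. Leaving out a single function from each subsample is enough to destroy convergence.

#### 3.3.2 Three or more variables

A third variable allows area expansion at a smaller condition number. We turn this expansion into instability by averaging over rotations. A further average over scales removes all other zeros of the mean field.

**Theorem 3.4.** *Let $n\ge3$ and $\kappa>\kappa_*$. There is $\Gamma_0$ such that, whenever $\Gamma\ge\Gamma_0$, some finite sum of strictly convex quadratics with condition numbers at most $\kappa$ has the following property. For $S=1$, every $m\ge2$ and every $x_0$, a.s. the SLiSeS iterates do not converge.*

*Proof.* *Step 1: an expanding plane.* Choose $a<1<b$ with $b/a<\kappa$ and $G(a,b)<0$. Let $A=\operatorname{diag}(1,b/a,1,\dots,1)$, and choose $p\in\operatorname{span}(e_1,e_2)$ at which $\rho=1/a$. Then $J=DC_A(p)$ is the direct sum of the matrix in (5) and $aI_{n-2}$.

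Since $G(a,b)<0$, the symmetric part of $J$ has a unit eigenvector $v\in\operatorname{span}(e_1,e_2)$ with eigenvalue below $-a$. Its other eigenvalues are at least $a$. Let $\mathcal P=\operatorname{span}(v,e_3)$, with orthogonal projector $P$. The compression of $J$ to $\mathcal P$ is symmetric with negative trace, and the quadratic form of $J$ is positive definite on $\mathcal P^\perp$.

Let $A'=I+(\kappa-1)e_3e_3^T$ and $p'=v+e_3$. By (5), $DC_{A'}(p')$ is not symmetric on $\mathcal P$. On $\mathcal P^\perp$ it is a positive multiple of the identity. For a small rational $\varepsilon>0$, set
$$F(x)=(1-\varepsilon)C_A(x+p)+\varepsilon C_{A'}(x+p'),\qquad F^\infty(x)=(1-\varepsilon)C_A(x)+\varepsilon C_{A'}(x).$$

*Step 2: averaging over rotations.* Let $\mathcal G$ be the group of orthogonal maps that rotate $\mathcal P$ and act as $\pm I$ on $\mathcal P^\perp$. For even $q\ge4$, let $\mathcal G_q$ be the subgroup whose angles are multiples of $2\pi/q$. Let $F_q(x)$ and $F_q^\infty(x)$ be the averages of $OF(O^Tx)$ and $OF^\infty(O^Tx)$ over $O\in\mathcal G_q$.

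The field $F_q$ is odd, so $F_q(0)=0$. Averaging the Jacobian removes the blocks coupling $\mathcal P$ and $\mathcal P^\perp$, as well as the traceless symmetric part on $\mathcal P$. Hence, independently of $q$,
$$T:=DF_q(0)=-\lambda P+\omega Y+T',\qquad \lambda>0,\quad\omega\ne0 .$$
Here $Y$ is a quarter turn on $\mathcal P$ and zero on $\mathcal P^\perp$. The matrix $T'$ acts on $\mathcal P^\perp$, where its quadratic form is positive definite.

As $q\to\infty$, $F_q^\infty$ converges uniformly on the unit sphere to the corresponding average $\bar F$ over $\mathcal G$. Both $A$ and $A'$ commute with the reflection $e_3\mapsto-e_3$, so $\bar F$ commutes with every reflection of $\mathcal P$ that fixes $\mathcal P^\perp$. Using such a reflection that fixes $x$, we find $(Yx)^T\bar F(x)=0$. Also $x^T\bar F(x)>0$ for $x\ne0$.

We claim that $t\bar F(x)+(1-t)Tx\ne0$ for all $t\in[0,1]$ and $x\ne0$. If $t=1$ or $Px=0$, its inner product with $x$ is positive. Otherwise, its inner product with $Yx$ is $(1-t)\omega\|Px\|^2\neq0$. By compactness and homogeneity, we can fix $q$ and $c>0$ such that
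$$\|tF_q^\infty(x)+(1-t)Tx\|\ge2c\|x\|\qquad\text{for all }t\in[0,1],\ x\in\mathbb R^n.\tag{14}$$

*Step 3: averaging over scales.* Cauchy steps are Lipschitz and $F_q$ is smooth near $0$. Therefore, for all $x$,
$$\|F_q(x)-Tx\|\le K\|x\|^2,\qquad\|F_q(x)-F_q^\infty(x)\|\le K.$$
Define $V(x)=\frac1M\sum_{l=1}^M2^lF_q(2^{-l}x)$. Given $x$, let $t$ be the fraction of indices $l$ with $2^l<\|x\|$. Use the second bound for those indices and the first bound for the others. Summing two geometric series gives
$$\|V(x)-tF_q^\infty(x)-(1-t)Tx\|\le4K\|x\|/M.$$
For $M\ge4K/c$, (14) yields $\|V(x)\|\ge c\|x\|$. Moreover $V(0)=0$ and $DV(0)=T$.

Since $2^lOC_A(2^{-l}O^Tx+p)=C_{OAO^T}(x+2^lOp)$ and $\varepsilon$ is rational, repeating terms allows us to write
$$V(x)=\frac1N\sum_{i=1}^NC_{A_i}(x+p_i).$$
Here $p_i\ne0$, the spectra of the $A_i$ lie in $[1,\kappa]$, and the family $(A_i,p_i)$ is invariant under $\mathcal G_q$.

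*Step 4: the problem.* Let $\Gamma\ge\Gamma_0:=\max\{\kappa,3\kappa/c,2\kappa/\lambda\}$ and
$$f_i(x)=\frac1{2\gamma_{\max}}(x+Rp_i)^TA_i(x+Rp_i).$$
By symmetry, $\nabla f(0)=0$. The Cauchy coefficients are not clipped, so
$$H(x)=(m-1)RV(x/R)+\gamma_{\min}\nabla f(x)+e(x),$$
where $e(x)$ is the average of $(\Pi(1/\|\nabla f_i(x)\|)-\gamma_{\min})\nabla f_i(x)$.

We always have $\|e(x)\|\le1$. For large $R$, $e$ vanishes on the ball of radius $\frac R2\min_i\|p_i\|$. Increasing $R$, we obtain $\|e(x)\|\le c\|x\|/3$ everywhere. Also $\gamma_{\min}\|\nabla f(x)\|\le\kappa\|x\|/\Gamma\le c\|x\|/3$. Hence $0$ is the only zero of $H$.

By symmetry, $PH$ vanishes on $\mathcal P^\perp$. Since $H$ is smooth near $0$, this gives $PH(x)=P\,DH(0)Px+O(\|x\|\|Px\|)$, and so
$$(Px)^TPH(x)\le\big(-\lambda+\kappa/\Gamma+O(\|x\|)\big)\|Px\|^2.$$
Thus (12) holds with a smaller positive constant. Finally, $Ph_{\{i\}}(0)\ne0$ for the terms arising from $(A',p')$. Lemma 3.4 completes the proof. $\square$

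## 4 Numerical values and examples

All figures in this section come from direct arithmetic; no simulation is involved.

We begin with $\kappa_*$. For $a=2/3$ and $b=4.27a$ we have $G(a,b)<-0.024$, so $\kappa_*\le4.27$. For the lower bound, note that
$$\frac{G(a,b)}{s+a}=1+a-(1-a)(1+2a+s^2)\frac{s-a}{s+a}$$
is nonincreasing in $b\ge1$. It is therefore enough to check $b=4.26a$. Writing $1/a=3/2+t$, we have exactly
$$a^{-4}G(a,4.26a)=0.020112+0.446624\,t+(38.7528-7.78\,t+t^2)\,t^2.$$
The expression in parentheses exceeds $23$, and $0.45^2<4\cdot23\cdot0.02$. The polynomial is thus positive, and $\kappa_*\ge4.26$.

Next we give a nonconvergent instance with the settings of [2], namely $S=1$, $\gamma_{\min}=10^{-8}$ and $\gamma_{\max}=10^8$. The quadratics tested there have eigenvalues in $[1,101]$ and centers in $[1,31]^n$. Within these ranges, take $N=2$ and
$$A_1=A_2=A=\operatorname{diag}(1,100),\qquad p_{1,2}=(16,16)\pm(10,\,0.02).$$
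By symmetry, $H$ vanishes at the minimizer $x^*=(16,16)$. It has no other zero, by the argument in Theorem 3.3.

At $x^*$ the sampled gradients are $\pm(10,2)$, we have $\rho=125/26$, and no safeguard is active. Hence
$$DH(x^*)=(m-1)J+(I-uu^T)A/\sqrt{104}.$$
In the basis of (5), the last term only multiplies the second row of $(m-1)J$ by a positive factor. Since $\det J=ab$, the determinant is positive. The trace is
$$(m-1)\Big(2-\frac{101}\rho+\frac{200}{\rho^2}\Big)+\frac{101-\rho}{\sqrt{104}}<-10.35\,(m-1)+9.44<0.$$
The conclusion of Theorem 3.3 therefore holds for every $m\ge2$ and every $x_0$. The variance of the sampled gradient is constant here, so bounded variance cannot replace the growth condition in [2, Theorem 3.2].

Finally, the limit in Theorem 3.2 need not solve (1), for the reason identified in [11]. Take the same settings and
$$f_1(x)=\tfrac12\|x-e_1\|^2,\qquad f_2(x)=\tfrac32\|x+e_1\|^2.$$
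The zeros of $H$ lie on $\mathbb Re_1$, where $H$ is strictly increasing and vanishes at $0$. Thus $x_k\to0$ a.s., while the minimizer is $-e_1/2$.

## 5 Conclusions

When a subsample is reused and the step lengths are divided by $k$, the spectral coefficients become Cauchy coefficients in the limit. The average of the resulting steps need not be a gradient field. For quadratics, convergence of the iterates is guaranteed exactly up to the condition number at which a Cauchy step can first expand areas. This is $7+4\sqrt3$ in the plane and $\kappa_*\approx4.26$ in all higher dimensions. For nonquadratic functions, no bound $\kappa>1$ gives such a guarantee.

These results are asymptotic. The time variable of the limiting equation is about $(\log k)/m$, so they are compatible with the good behavior reported in [2] over 50 to 100 iterations. They do not apply to the modified method of [2], and they show that some modification is needed even on small, moderately conditioned problems.
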